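# Time-inconsistent Planning: Which Edge Weights Make Simple Motivation Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A present-biased agent may abandon a task that he set out to finish. In the model of Kleinberg and Oren, a designer can prevent this by restricting him to a *motivating subgraph* of the task graph. Fomin and Strømme studied motivating subgraphs with at most $k$ branching vertices. Their lower bounds use weights that grow with the instance, and they asked whether parameterized hardness persists when the total weight $W$ is constant.

We classify their problem for every fixed rational salience factor $b>1$ and every fixed finite set of non-negative rational weights. Explicit inequalities separate three cases: polynomial time; NP-complete but solvable in time $2^{O(k)}n^{O(1)}$; and NP-complete and W[1]-hard. All three occur for the weights $\{1,2,3\}$, with transitions at $b=5/2$ and $b=7/2$. We also give the P versus NP-complete dichotomy when $k$ is unrestricted. The two classifications differ: for weights $\{1,2\}$ and $4<b\le5$, a motivating subgraph can be found in polynomial time, but minimizing its number of branching vertices is NP-hard.

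For integer weights of constant sum $W$, the problem is polynomial. The exponent $O(W)$ in this bound is optimal up to a logarithmic factor under the Exponential Time Hypothesis.

## 1 Introduction

People tend to overrate today's effort compared to tomorrow's. Akerlof [1] modeled this by multiplying immediate costs by a *salience factor*. Kleinberg and Oren [10] placed such an agent in a graph of tasks, where he plans his route anew after each step. Removing options can help this agent. So can keeping options that he never uses.

### 1.1 Example

Carl can write a report in six light sessions of cost $1$ each. His salience factor is $5$, and the report is worth $9$ to him. He perceives the cost as $5\cdot1+5=10$, so he never starts.

Now let him replace the last five sessions, if he wishes, by two heavy sessions of cost $2$ each. The perceived cost drops to $5\cdot 1+4=9$, and he starts. On the second day the heavy route appears to cost $5\cdot2+2=12$, and the light route only $9$. He changes his plan and completes all six light sessions.

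This project has only two kinds of task. We ask how hard the designer's problem is when all costs come from such a fixed scale.

### 1.2 Formal model

A *time-inconsistent planning model* is a tuple $(G,w,s,t,r,b)$. Here $G$ is an acyclic digraph on $n$ vertices without parallel edges, $w$ assigns non-negative weights to its edges, and $s\ne t$ are the start and the target. The rational numbers $r\ge0$ and $b>1$ are the reward and the salience factor. We write $\lambda=b-1$.

For a subgraph $H$, let $d_H(v)$ be the distance from $v$ to $t$ in $H$. For an edge $e=uv$ of $H$, put
$$\ell_H(e)=w(e)+d_H(v),\qquad \zeta_H(e)=b\,w(e)+d_H(v)=\ell_H(e)+\lambda w(e).$$
The edge is *tight* if $\ell_H(e)=d_H(u)$.

At a vertex $u\neq t$, the agent abandons the task if no out-edge has $\zeta_H\le r$. Otherwise he takes any out-edge minimizing $\zeta_H$. The subgraph is *motivating* if all his possible routes from $s$ reach $t$. A vertex is *branching* if its out-degree is at least two.

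> **Simple Motivating Subgraph (SMS)**
> **Input:** A model $(G,w,s,t,r,b)$ and an integer $k\ge0$.
> **Question:** Does $G$ have a motivating subgraph with at most $k$ branching vertices?

Without the bound $k$, the problem is called Motivating Subgraph (MS). Both problems are in NP [2]. We write $\mathrm{SMS}(b,S)$ and $\mathrm{MS}(b,S)$ when $b$ is fixed and all weights belong to a fixed finite set $S$ of non-negative rationals with a positive element. After scaling weights and reward, **we assume that $S$ consists of integers with greatest common divisor $1$.**

### 1.3 Previous work

Tang et al. [15] and Albers and Kraft [2] proved that MS is NP-complete. The first reduction uses one particular weight set for each $b$. Both rely on shortcuts that must be short enough to encourage the agent, but too long to attract him. We use this idea in Lemma 3.5 and Section 4.

Fomin and Strømme [7] introduced SMS. They solved it in linear time for $k=0$ and proved weak NP-hardness for $k=1$. For integer weights of sum $W$, they gave an $(nW)^{O(k)}$ algorithm. They also derived W[1]-hardness from [2] and Slivkins [14], noted that it holds with $W=O(k^2)$, and asked about constant $W$.

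Restricted weights have been studied for neighboring problems. Oren and Soker [13] showed that making the agent follow a *prescribed* path is NP-complete with two weights. Belova et al. [4] proved hardness with a *deletion budget* when all weights but one equal $1$. A later paper [5] gives an FPT algorithm for graph editing, parameterized by treewidth and the number of distinct path costs. We know of no earlier classification of MS or SMS by weight set.

### 1.4 Our contribution

Let $a=\min S$ and $z=\max S$, and let $x$ be the least positive element of $S$. Let $y$ be the least element of $S$ with $\lambda(y-a)>1$. We will see that a useful shortcut cannot start with a weight below $y$. If $y$ exists, define
$$\Delta=\lambda z-bx-y,\qquad \gamma=\min\bigl\{\lceil\lambda(y-p)\rceil-\lambda(y-p)\;:\;p\in S,\ \lambda(y-p)>1\bigr\}.$$
The rounding term $\gamma$ lies in $[0,1)$ and vanishes for integer $b$.

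**Definition 1.1.** The pair $(b,S)$ is

- *easy* if $y$ does not exist, or if $\Delta\le0$, or if $0\notin S$, $\Delta\le1$ and $\lambda y\le bx$;
- *hard* if $0\in S$ and $\Delta>0$, or if $0\notin S$, $\Delta>1$ and $\lambda z>by+\gamma$;
- *intermediate* otherwise.

Our main result is a trichotomy. Below, ETH is the Exponential Time Hypothesis, and $f$ in a running time is any computable function.

**Theorem 1.2.**

1. *If $(b,S)$ is easy, then $\mathrm{SMS}(b,S)$ is solvable with $O((k+1)(n+|E(G)|))$ arithmetic operations.*
2. *If $(b,S)$ is intermediate, then $\mathrm{SMS}(b,S)$ is NP-complete and solvable in time $2^{O(k)}n^{O(1)}$. Under ETH it is not solvable in time $2^{o(k)}n^{O(1)}$.*
3. *If $(b,S)$ is hard, then $\mathrm{SMS}(b,S)$ is NP-complete and W[1]-hard parameterized by $k$. Under ETH it is not solvable in time $f(k)n^{o(k/\log k)}$. If moreover $0\in S$, these bounds hold for a fixed reward depending only on $b$ and $S$.*

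For fixed $S$, the algorithm of [7] takes time $n^{O(k)}$. Under ETH it is therefore nearly optimal for every hard pair. The table gives some examples.

| $S$ | easy | intermediate | hard |
|---|---|---|---|
| $\{0,1\}$ | all $b$ | never | never |
| $\{0,1,2\}$ | $b\le3$ | never | $b>3$ |
| $\{1,2\}$ | $b\le4$ | $b>4$ | never |
| $\{1,2,3\}$ | $b\le5/2$ | $5/2<b\le7/2$ | $b>7/2$ |

The same arguments classify the unrestricted problem.

**Theorem 1.3.** *$\mathrm{MS}(b,S)$ is NP-complete if $(b,S)$ is hard, or if $y$ exists and $\Delta>a$. Otherwise it is solvable in polynomial time.*

In particular, $\mathrm{MS}(b,\{1,2\})$ is polynomial for $b\le5$. For $4<b\le5$, the hardness of SMS thus comes entirely from the demand for simplicity.

Finally, we bound the sum of the weights, as in the question from [7].

**Theorem 1.4.** *Fix a rational $b>1$, and consider integer weights of sum $W\ge1$.*

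1. *SMS is solvable in time $(nW)^{O(W)}$, regardless of $k$.*
2. *SMS is W[1]-hard parameterized by $W$, and under ETH it is not solvable in time $f(W)n^{o(W/\log W)}$. This holds even if $W=O(k)$ and the reward and all weights are bounded by a constant depending only on $b$.*

The first part follows quickly from [7, 10], and answers the question negatively unless FPT $=$ W[1]. The second part nearly matches it. By comparison, the earlier reduction, with $W$ quadratic in $k$, does not exclude an exponent of order $\sqrt W$.

## 2 Algorithms (upper bounds in Theorems 1.2 and 1.3)

We may assume that every vertex of $G$ reaches $t$. Put
$$L=\lfloor r-bx\rfloor .$$
If the agent enters $v$ along an edge of positive weight in $H$, then $d_H(v)\le L$.

### 2.1 Side edges

We begin with a version of the structure theorem of Kleinberg and Oren [10]. It holds for arbitrary non-negative weights.

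**Lemma 2.1.** *Every motivating subgraph contains a motivating subgraph $H$ with the following properties. Every vertex reaches $t$, and the agent has a unique route $P$. Every branching vertex lies on $P-s$ and has exactly two out-edges: an edge $e$ of $P$, and a* side edge *$f$ with*
$$\ell_H(f)<\ell_H(e)\quad\text{and}\quad\zeta_H(e)<\zeta_H(f).$$

*Proof.* Discard the vertices that lie on no $s$-$t$ path. At each $u\ne t$, choose an out-edge $e_u$ that minimizes $\zeta$ and, subject to this, minimizes $\ell$. If $e_u$ is tight, put $f_u=e_u$. Otherwise let $f_u$ be any tight out-edge, and note that $\zeta(e_u)<\zeta(f_u)$.

Following the edges $e_u$ from $s$ gives a possible route $P$. Keep only $P$ and the edges $f_u$ with $u\ne s$. No distance changes except possibly that of $s$, so all remaining edges keep their values of $\ell$ and $\zeta$. ∎

Let $e$ and $f$ have the same tail. We say that $f$ is *permitted beside $e$ at cost $c$* if
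$$\lambda(w(f)-w(e))>1,\qquad\text{and, in case }0\notin S,\quad c<L+\lambda w(f).$$
This implies that $y$ exists and $w(f)\ge y$. Lowering $c$ preserves permission.

Each side edge $f$ in Lemma 2.1 is permitted beside $e$ at cost $\zeta_H(e)$. Indeed, $\lambda(w(f)-w(e))>\ell_H(e)-\ell_H(f)\ge1$. If $0\notin S$, the agent enters their tail $u$ along a positive edge, so $\ell_H(f)=d_H(u)\le L$. This gives the second condition.

The next lemma identifies situations in which it does no harm if the agent leaves the intended path.

**Lemma 2.2.** *Let $P$ be an $s$-$t$ path in $H\subseteq G$ whose edges all have $\zeta_H\le r$. Suppose that whenever an edge $f=uv$ of $H$ outside $P$ shares its tail with an edge $e$ of $P$, one of the following holds:*

- *(a) $\zeta_H(f)>\zeta_H(e)$;*
- *(b) $d_H(v)\le r-\lambda z$;*
- *(c) $0\notin S$, the pair $(b,S)$ is not hard, and $f$ is permitted beside $e$ at cost $\zeta_H(e)$.*

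*Then $H$ contains a motivating subgraph.*

*Proof.* We first show that if (c) holds and (a) fails, then (b) holds. As the pair is not hard, we have $\Delta\le1$ or $\lambda z\le by+\gamma$.

Suppose $\Delta\le1$. From $\zeta_H(f)\le\zeta_H(e)<L+\lambda w(f)$ we get $\ell_H(f)\le L-1$. Hence $d_H(v)\le r-bx-1-y\le r-\lambda z$.

Suppose $\lambda z\le by+\gamma$. If $w(f)>y$, then $d_H(v)\le r-b(y+1)\le r-\lambda z$. If $w(f)=y$, then $\ell_H(e)-\ell_H(f)$ is an integer that is at least $\lambda(y-w(e))$. Therefore $\zeta_H(e)-\zeta_H(f)\ge\gamma$, and $d_H(v)\le r-\gamma-by\le r-\lambda z$.

Now call $v$ *low* if $d_H(v)\le r-\lambda z$. At every low vertex other than $t$, keep just one tight out-edge. Distances do not change. The kept edge has $\zeta_H\le r$ and a low head, so an agent at a low vertex reaches $t$. At any other vertex of $P-t$ he does not abandon, and he either continues along $P$ or moves to a low vertex. ∎

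Fix a tree $T$ of shortest paths to $t$ in $G$. A vertex is *safe* if every edge on its path to $t$ in $T$ has $\zeta_G\le r$. The target is safe, as is every $v$ with $d_G(v)\le r-\lambda z$. The successor in $T$ of a safe vertex is safe.

### 2.2 The polynomial cases

We relax the problem by pretending that shortcuts do not interfere with each other or with the agent's path.

Let $P$ be a path ending in $t$, and let $F$ be a set of edges with distinct tails on $P-t$. Put $d^*(t)=0$. For each edge $e=uv$ of $P$, put
$$\zeta^*(e)=b\,w(e)+d^*(v),\qquad d^*(u)=\begin{cases}\ell_G(f)&\text{if $u$ is the tail of }f\in F,\\ w(e)+d^*(v)&\text{otherwise.}\end{cases}$$
Note that $d^*\ge d_G$. We call $(P,F)$ a *plan* if every edge $e$ of $P$ has $\zeta^*(e)\le r$, and the edge of $F$ with the same tail, if any, is permitted beside $e$ at cost $\zeta^*(e)$.

**Lemma 2.3.** *Whether there is a plan from $s$ with $|F|\le k$ can be decided with $O((k+1)(n+|E(G)|))$ arithmetic operations.*

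*Proof.* Let $D_j(u)$ be the minimum of $d^*(u)$ over plans from $u$ with $|F|\le j$, or $\infty$ if there is none. Then $D_j(t)=0$. A smaller value of $d^*(v)$ only helps when we extend a plan backward from $v$. Hence $D_j(u)$ is the minimum of the following candidates:

- $w(e)+D_j(v)$, for each $e=uv$ with $b\,w(e)+D_j(v)\le r$;
- if $j\ge1$, the value $\ell_G(f)$, for each $e=uv$ with $c=b\,w(e)+D_{j-1}(v)\le r$ and each $f$ permitted beside $e$ at cost $c$.

Among the out-edges of $u$ of a given weight, only one minimizing $\ell_G$ has to be tried as $f$. Since $S$ is fixed, evaluation in reverse topological order gives the bound. ∎

**Lemma 2.4.** *If there is a motivating subgraph with at most $k$ branching vertices, then there is a plan from $s$ with $|F|\le k$.*

*Conversely, suppose such a plan exists, $(b,S)$ is not hard, and either $y$ does not exist or $\Delta\le a$. Then there is a motivating subgraph. If $(b,S)$ is easy, there is one with at most $k$ branching vertices.*

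*Proof.* For the forward direction, take the path and the side edges of Lemma 2.1. Backward induction along $P$ gives $d^*\le d_H$, so they form a plan.

For the converse, choose a plan from $s$ with $|F|\le k$ that minimizes $|E(P)|+|F|$.

*Step 1: every $f\in F$ has $\ell_G(f)\le L$.* Let $u$ be the tail of $f$. Let $u_0$ be the preceding tail of an edge of $F$, or $s$ if there is none. Only the edges of $P$ between $u_0$ and $u$ have a value of $\zeta^*$ that depends on $f$. If one of them has positive weight, then $\ell_G(f)=d^*(u)\le L$.

Otherwise delete $f$. Each of these zero-weight edges now has $\zeta^*\le\zeta^*(e)\le r$, where $e$ is the edge of $P$ leaving $u$. Such edges exist only if $0\in S$, and then permission does not depend on the cost. We obtain a smaller plan, a contradiction.

It follows that the head $v$ of any $f\in F$ satisfies
$$d_G(v)\le r-bx-w(f)=r-\lambda z+\Delta-(w(f)-y).\tag{1}$$
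If $\Delta\le0$, all heads are safe. If $0<\Delta\le a$, then $0\notin S$ and a head $v$ may be unsafe. In that case its out-edge $g$ in $T$ has weight at least $a$, so by (1) it ends in a safe vertex. As $v$ is unsafe, $\zeta_G(g)>r$.

*Step 2: the subgraph.* Let $v^*$ be the first safe vertex of $P$. Let $P'$ follow $P$ to $v^*$ and then follow $T$. Let $F'$ consist of the edges of $F$ with tails before $v^*$. Form $H$ from $P'$, $F'$, and the paths in $T$ from the heads of $F'$.

On the included paths of $T$ we have $d_H=d_G$. Backward induction from $v^*$ gives $d_H\le d^*$ on the initial part of $P'$. Thus all edges of $P'$ have $\zeta_H\le r$.

The edges of $F'$ satisfy condition (b) of Lemma 2.2 if $\Delta\le0$, and condition (c) otherwise. Any other edge branching off $P'$ is the edge $g$ of an unsafe head, and satisfies (a). So $H$ contains a motivating subgraph. Each branching vertex of $H$ is a tail of an edge of $F'$ or an unsafe head lying on $P$.

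*Step 3: for an easy pair, no unsafe head lies on $P$.* Suppose $f=uv\in F$ has such a head. Then $\Delta>0$, so easiness gives $\Delta\le1$ and $\lambda y\le bx$. By (1) we have $w(f)=y$, and hence $\zeta_G(f)\le L+\lambda y\le r$.

Replace the part of $P$ from $u$ to $v$ by $f$. Delete from $F$ all edges with tails on that part, including its ends. Let $e=vv'$ be the next edge of $P$. If $w(e)+d^*(v')>d_G(v)$, add to $F$ the out-edge $g$ of $v$ in $T$. It is permitted beside $e$, since both conditions follow from
$$w(e)+d^*(v')+\lambda w(e)=\zeta^*(e)\le r<d_G(v)+\lambda w(g)\le L+\lambda w(g).$$

Whether or not $g$ was added, we now have $d^*(v)=d_G(v)$. So $\zeta^*(f)\le r$ and $d^*(u)$ is unchanged. The result is a plan with fewer path edges and no more edges in $F$, a contradiction. ∎

Every easy pair satisfies the hypothesis of the converse. Lemmas 2.3 and 2.4 therefore prove Theorem 1.2(1) and, with $k=n$, the polynomial part of Theorem 1.3. A solution can be constructed by deleting edges for as long as the answer remains yes.

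### 2.3 A fixed-parameter algorithm

When all weights are positive, only $O(k+1)$ unsafe vertices matter. We guess their distances in the manner of color-coding [3].

**Lemma 2.5.** *If $(b,S)$ is intermediate, then $\mathrm{SMS}(b,S)$ is solvable in time $2^{O(k)}n^{O(1)}$.*

*Proof.* An intermediate pair has $0\notin S$. Let $J$ be the set of integers in $(r-\lambda z,r]$, so $|J|\le\lceil\lambda z\rceil$. A *labeling* gives each unsafe vertex $v$ a value $\varphi(v)\in J$ and one of two roles, *main* or *side*.

For a given labeling we compute a set of *usable* vertices, and a price $\kappa$ for each usable main vertex. Safe vertices count as usable and main, with $\varphi=d_G$ and $\kappa=0$. We process the unsafe vertices $u$ in reverse topological order. An edge $uv$ with $v$ usable is

- a *support* if $w(uv)+\varphi(v)\le\varphi(u)$;
- a *step* if $v$ is main and $b\,w(uv)+\varphi(v)\le r$.

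A side vertex is usable if it has a support, and we fix one. An *option* for a main vertex $u$ consists of a step $e=uv$ and a support $f$, where either $f=e$ or $f$ is permitted beside $e$ at cost $b\,w(e)+\varphi(v)$. Its price is $\kappa(v)$ if $f=e$, and $\kappa(v)+1$ otherwise. A main vertex is usable if it has an option. We fix a cheapest one and let $\kappa(u)$ be its price. We accept if $s$ is usable and main, and $\kappa(s)\le k$.

Suppose we accept. Let $P$ follow the fixed steps from $s$ to a safe vertex, and then follow $T$. Let $H$ consist of $P$, all fixed supports, and the edges of $T$ leaving safe vertices. By induction, $d_H\le\varphi$ on usable vertices. Hence Lemma 2.2 applies with condition (c). Moreover, $H$ has $\kappa(s)$ branching vertices.

Conversely, let $H$ and $P$ be as in Lemma 2.1, with at most $k$ branching vertices. Let $P_0$ be the part of $P$ before its first safe vertex. Start at $s$, and at the successor on $P$ of each branching vertex in $P_0$, and follow tight edges of $H$ until a safe vertex is met. Let $Z$ be the set of unsafe vertices visited. It contains $P_0$.

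For $v\in Z$ we have $r-\lambda z<d_G(v)\le d_H(v)\le r$. Distances strictly decrease along each of the at most $k+1$ walks, so $|Z|\le(k+1)|J|$.

Consider any labeling that has $\varphi=d_H$ on $Z$, makes $P_0$ main, and makes the rest of $Z$ side. By induction in reverse topological order, all vertices of $Z$ are usable, with tight edges as supports and edges of $P$ as steps. For $u$ in $P_0$, the price $\kappa(u)$ is at most the number of branching vertices on $P$ from $u$ onward. So the labeling is accepted.

Naor, Schulman and Srinivasan [12] construct, in time $2^{O(j)}N^{O(1)}$, a family of binary strings of length $N$ in which every pattern occurs on every set of at most $j$ positions. Each label takes a constant number of bits. Taking $N=O(n)$ and $j=O(k+1)$ gives a family of labelings, one of which is correct on $Z$. ∎

## 3 Hardness (lower bounds in Theorems 1.2 and 1.3)

We reduce from 2-CSP. An instance $I$ has variables with domain $\{1,\dots,N\}$ and $q$ constraints. Each constraint lists a non-empty set of allowed value pairs for two variables. We use the following known facts.

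- Already for $N=3$, the problem is NP-hard, and under ETH it has no $2^{o(q)}$-time algorithm. This follows from 3-Coloring [6, 8].
- The problem is W[1]-hard parameterized by $q$, and under ETH it has no $f(q)N^{o(q/\log q)}$-time algorithm. Both statements hold for simple bipartite constraint graphs of maximum degree three [11, 9].

### 3.1 Selecting obstacles

**Lemma 3.1.** *From $I$ one can construct in polynomial time a digraph $D$ and $q$ non-empty lists with the following properties.*

- *$D$ has $h=O(qN)$ layers, the first being $\{\sigma\}$ and the last $\{\tau\}$. Each edge goes from one layer to the next, and every vertex reaches $\tau$.*
- *Each list consists of 4-tuples of vertices other than $\sigma$ and $\tau$.*
- *$I$ is satisfiable if and only if one can select a tuple from each list so that some $\sigma$-$\tau$ path avoids all selected vertices.*

*Proof.* A *comparator* has an entry, an exit, and two paths $A_1\cdots A_{N+1}$ and $B_1\cdots B_{N+1}$. The entry has edges to $A_1$ and $B_1$, and the exit has edges from $A_{N+1}$ and $B_{N+1}$. We also add the edges $A_jB_{j+1}$. A path through the comparator visits $A_1,\dots,A_j,B_{j+1},\dots,B_{N+1}$ for some $0\le j\le N+1$. It can thus avoid both $B_\alpha$ and $A_{\alpha'+1}$ exactly when $\alpha\le\alpha'$.

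Make one comparator for each of the $2q$ occurrences of a variable in a constraint, and put them in series to form $D$. Order the occurrences of each variable cyclically. Giving an occurrence the value $\alpha$ selects $B_\alpha$ in its own comparator and $A_{\alpha+1}$ in that of its predecessor. Each allowed pair of a constraint thereby yields a 4-tuple, and these tuples form the list of the constraint.

An avoiding path exists exactly when the values are non-decreasing around each cyclic order. This means that all occurrences of each variable agree. ∎

Our three reductions share a *frame*, in which the agent selects the tuples. They differ in the *tester*, which contains a version of $D$ and checks the selection.

In each reduction $y$ exists, $L$ is a sufficiently large multiple of $x$, and $L+bx\le r<L+bx+1$. An edge of weight $x$ thus has $\zeta_H\le r$ exactly when its head has $d_H\le L$.

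A *heavy path* is a path with new internal vertices whose first edge has weight $z$. Since $\gcd S=1$, heavy paths of every sufficiently large integer weight exist. A *decoy* at $v$ is a heavy path from $v$ to $t$ of weight greater than $r-\lambda z$. Its first edge has $\zeta>r$ in every subgraph, so the agent never enters it. In each reduction we will check that the paths called decoys meet this bound.

The frame is built from the following parts.

- A *launcher* for a vertex $m$ of $D$ has an entry $u$, an exit $u'$, and an edge $uu'$ of weight $a$. It has a decoy of weight $L+1-a$ at $u'$, and a *side route* from $u$ to $m$, specified with the tester.
- Each tuple in each list gets a *chain* of four launchers, one for each of its vertices. Each exit is joined to the next entry.
- The *buffer* is a path of $\rho=\lceil bz\rceil$ vertices, each with a decoy of weight $L$.

Join $s$ to the start of each chain of the first list. Join the end of each chain to the start of each chain of the next list, or to the start of the buffer if there is no next list. Join the end of the buffer to the entry $v_{\rm in}$ of the tester. All joining edges and buffer edges have weight $x$.

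Every tester contains a vertex $o$ whose only way to $t$ is a *finishing path* of $L/x$ edges of weight $x$. If this path is kept, an agent at $o$ reaches $t$. No edge leads from the tester back to the frame. Each reduction will also satisfy
$$d_G(v_{\rm in})\ge L-\rho,\quad\text{and each side route starts with an edge $f$ with $w(f)\ge y$ and $\ell_G(f)=L$.}\tag{2}$$

**Lemma 3.2.**

1. *The first buffer vertex and all launcher entries have $d_G=L$.*
2. *If the agent enters a launcher for $m$ in a subgraph $H$, then $H$ contains its side route and $d_H(m)=d_G(m)$.*
3. *Suppose that, within the frame, $H$ keeps just $s$, one chain per list and the buffer, together with their joining edges, decoys and side routes. Suppose also that $d_H(v_{\rm in})\le L$, and that $d_H(m)=d_G(m)$ for each selected $m$. Then the agent walks to $v_{\rm in}$, and the frame contributes $8q+\rho$ branching vertices.*

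*Proof.* The claim for the first buffer vertex follows from $\rho x+d_G(v_{\rm in})\ge L$. Going backward through the launchers, we find $d_G(u')=L+1-a$, then $\ell_G(uu')=L+1$, and so $d_G(u)=L$. This proves the first part.

Entering $u$ requires $d_H(u)\le L$. Only the side route can provide this, and only if $d_H(m)=d_G(m)$. This proves the second part.

In the third part, all joining edges and buffer edges have heads with $d_H\le L$. At a launcher entry,
$$\zeta_H(uu')=L+1+\lambda a\le r,$$
while the side route has perceived cost at least $L+\lambda y>L+1+\lambda a$. The branching vertices are the buffer vertices and the two ends of each of the $4q$ launchers. ∎

In the forward directions below, we always keep the finishing path and the part of the frame described in Lemma 3.2(3).

### 3.2 Three testers

In the first tester the agent walks through $D$, and a selected vertex lures him into a dead end.

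**Lemma 3.3.** *Suppose $\Delta>a$. From $I$ one can construct in polynomial time an instance of $\mathrm{MS}(b,S)$ that has a solution if and only if $I$ is satisfiable. If $a=0$, the reward depends only on $b$ and $S$, and a yes-instance has a solution with $8q+\rho$ branching vertices.*

*Proof.* Let $r=L+bx$. Give all edges of $D$ weight $a$, and put $v_{\rm in}=\sigma$ and $o=\tau$. For each vertex $m\neq\tau$ of $D$, add a new vertex $m^\circ$, an edge $mm^\circ$ of weight $a$, and a decoy of weight $L-y-a$ at $m^\circ$. If $a>0$, also add a decoy of weight $L$ at $m$. Each side route is a single edge of weight $y$.

Every decoy weighs at least $L-y-a$, which exceeds $r-\lambda z$ because $\Delta>a$. We have $d_G(m)=L-y$ for $m\ne\tau$, so (2) holds. The choice of $L$ depends only on $S$.

Suppose $I$ is satisfiable. Take a selection and an avoiding path $Q$. Keep $Q$ and the decoys of weight $L$ on it. For each selected $m$, keep $mm^\circ$ and the decoy at $m^\circ$. All vertices of $Q$ have distance $L$. The agent reaches $\sigma$ by Lemma 3.2, follows $Q$, and finishes. If $a=0$, no vertex of the tester branches.

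Conversely, let $H$ be motivating. Call a vertex $m$ of $D$ *bad* if $d_H(m)=L-y$. All out-edges of a bad vertex have weight $a$, apart from a possible decoy, which is not tight. So if the agent leaves a bad vertex, he uses a tight edge of weight $a$. It leads to some vertex $m^\circ$, where he abandons, or to another bad vertex. Since $D$ is acyclic, no route in $H$ visits a bad vertex.

By Lemma 3.2, every launcher that the agent enters points to a bad vertex. He therefore takes no side route. His route traverses one chain per list and then a $\sigma$-$\tau$ path avoiding all selected vertices. ∎

In the second tester the agent can pass a selected vertex, but this costs an additional branching.

**Lemma 3.4.** *Suppose $(b,S)$ is intermediate. From $I$ one can construct in polynomial time an equivalent instance of $\mathrm{SMS}(b,S)$ with $k=8q+\rho+2h$.*

*Proof.* We have $a=x$ and $\Delta>0$. We also have $\lambda y>bx$. For $\Delta\le1$, this holds because the pair is not easy. For $\Delta>1$, it follows from $bx+y+1<\lambda z\le by+\gamma$.

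Let $r=L+bx$ and $c=\lfloor y/x\rfloor\ge1$. Replace each vertex $m$ of $D$ by a *gadget*, which is a path
$$m_{c+1},\,m_c,\,\dots,\,m_0,\,m_{-1}.$$
Attach a decoy of weight $L-x$ at $m_c$, and decoys of weight $L-y$ at $m_0$ and $m_{-1}$. Replace each edge $mm'$ of $D$ by $m_{-1}m'_{c+1}$, and add the edge $\tau_{-1}o$. These edges and the edges of the gadget paths have weight $x$. Put $v_{\rm in}=\sigma_{c+1}$. We identify $m$ with $m_0$, and let each side route be a single edge of weight $y$.

Every decoy weighs at least $L-y>r-\lambda z$. Since $cx\le y<(c+1)x$, backward induction gives $d_G(m_0)=L-y$ and $d_G(m_{c+1})=L$. So (2) holds, and all buffer vertices have $d_G=L$. The agent never takes a side route, as $L+\lambda y>r$.

Suppose $I$ is satisfiable, and take a selection and an avoiding path $Q$. Keep the path through the gadgets of $Q$ to $o$, with the decoys at $m_c$ and $m_{-1}$. For each selected $m$, keep the decoy at $m_0$. In a gadget of $Q$, the decoy at $m_{-1}$ gives $m_{c-1},\dots,m_{-1}$ distance at most $L-y+cx\le L$. The decoy at $m_c$ gives $m_c$ and $m_{c+1}$ distance at most $L$. Hence the agent finishes, and there are exactly $k$ branching vertices.

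Conversely, let $H$ be motivating with at most $k$ branching vertices. A route of the agent traverses one chain per list, the buffer, and the gadgets of a $\sigma$-$\tau$ path $Q$. Every vertex on it after $s$ has $d_H\le L$. This forces the following vertices of the route to branch.

- Each launcher entry needs its side route, by Lemma 3.2.
- Each launcher exit, each buffer vertex and each $m_{-1}$ needs its decoy, since its other out-edges have $\ell_G=L+x$.
- Each $m_c$ needs its decoy, since otherwise $d_H(m_{c+1})\ge(c+1)x+L-y>L$.

These are already $k$ vertices. For each selected $m$, Lemma 3.2 gives $d_H(m_0)=L-y$, which requires the decoy at $m_0$. If $m$ were on $Q$, then $m_0$ would be a further branching vertex. So $Q$ avoids the selection. ∎

In the third tester the agent never enters $D$. The avoiding path is part of a shortcut, so its length costs no branchings.

**Lemma 3.5.** *Suppose $(b,S)$ is hard and $0\notin S$. From $I$ one can construct in polynomial time an instance of $\mathrm{MS}(b,S)$ that has a solution if and only if $I$ is satisfiable. A yes-instance has a solution with $8q+\rho+2$ branching vertices.*

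*Proof.* Let $p$ be the smallest weight attaining the minimum in the definition of $\gamma$. Put $\delta=\lceil\lambda(y-p)\rceil\ge2$, so that $\lambda p+\delta=\lambda y+\gamma$. Define
$$\eta=\max\{0,\ \lambda p+\delta-1-bx\},\qquad \Lambda=L-\lfloor\eta\rfloor,\qquad r=\Lambda+bx+\eta,\qquad M=\Lambda+\delta-1 .$$
Then $L+bx\le r<L+bx+1$, as required.

Since $p<y$, the definition of $y$ gives $\lambda(p-x)\le1$. In case of equality, the smaller weight $x$ would also attain $\gamma$. Hence $\lambda(p-x)<1\le x$, and so $\eta<\delta-1$. This gives $L<M$. The definition of $\eta$ gives $M+\lambda p\le r$, and thus $M\le r-\lambda x<L+x+1$. In summary,
$$\Lambda\le L<M\le L+x,\qquad M+\lambda p=\Lambda+\lambda y+\gamma-1\le r.\tag{3}$$
Hardness of the pair says that $\lambda z>\max\{bx+y+1,\ by+\gamma\}=bx+\eta+y+1$. Equivalently,
$$\Lambda-1-y>r-\lambda z.\tag{4}$$

Give all edges of $D$ weight $x$. Let $\pi(m)$ be a large constant plus the distance from $m$ to $\tau$. Attach to each $m$ an *outlet*, which is a heavy path to $t$. It has weight $\pi(m)$ if $m\ne\tau$, and weight $\pi(\tau)+1$ if $m=\tau$. A path from $m$ to $t$ therefore weighs $\pi(m)+1$ if it passes $\tau$, and $\pi(m)$ otherwise.

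A side route to $m$ is a heavy path of weight $L-\pi(m)$. Finally, add new vertices $v=v_{\rm in}$, $v'$ and $v''$, together with

- an edge $vv'$ of weight $p$, an edge $v'o$ of weight $x$, and a decoy of weight $M-p$ at $v'$;
- an edge $vv''$ of weight $y$, and a heavy path from $v''$ to $\sigma$ of weight $\Lambda-1-y-\pi(\sigma)$.

All these paths exist for some $L=O(h)$.

Every decoy weighs at least $\Lambda-1-y$, which suffices by (4). For the same reason the agent never enters a side route, and he abandons if he reaches $v''$. By (3) we have $\ell_G(vv')=M$. Also $\ell_G(vv'')=\Lambda-1\ge L-\delta\ge L-\rho$, so (2) holds.

Suppose $I$ is satisfiable, and take a selection and an avoiding path $Q$. Keep $Q$, the outlets of $\tau$ and of the selected vertices, and everything in the two items above. Then $d_H(\sigma)=\pi(\sigma)+1$, so $d_H(v)=\Lambda\le L$ and the agent reaches $v$. There $\zeta_H(vv')=\Lambda+\lambda y+\gamma-1$ is at most $r$ and is less than $\zeta_H(vv'')=\Lambda+\lambda y$. He continues through $v'$ and $o$ to $t$. The only branching vertices of the tester are $v$ and $v'$.

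Conversely, let $H$ be motivating. A route of the agent traverses one chain per list and reaches $v$. Each selected $m$ has $d_H(m)=\pi(m)$ by Lemma 3.2. Since $d_H(v)\le L<M$, the subgraph contains a path from $v$ through $v''$ and $\sigma$ to $t$.

If $d_H(\sigma)=\pi(\sigma)$, then $\zeta_H(vv'')=\Lambda-1+\lambda y\le\zeta_G(vv')\le r$. The agent could then move to $v''$ and abandon. Hence $d_H(\sigma)=\pi(\sigma)+1$. A shortest path from $\sigma$ in $H$ thus passes $\tau$, and each vertex $m$ of $D$ on it has $d_H(m)=\pi(m)+1$. This path avoids the selection. ∎

*Proof of Theorems 1.2 and 1.3.* The algorithms were given in Section 2. For intermediate pairs, Lemma 3.4 with $N=3$ has $k=O(q)$, which gives both lower bounds of Theorem 1.2(2). For hard pairs, use Lemma 3.3 if $0\in S$ and Lemma 3.5 otherwise. Here $k=O(q)$ for every $N$, which gives Theorem 1.2(3). Lemmas 3.3 and 3.5 also give the hardness part of Theorem 1.3. ∎

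## 4 Bounded total weight (proof of Theorem 1.4)

The side edges in Lemma 2.1 are distinct and have positive weight. So there are at most $W$ of them, and we may replace $k$ by $\min\{k,W\}$. The $(nW)^{O(k)}$ algorithm of [7] now proves the first part.

For the second part we modify the reduction of Albers and Kraft [2], which gives each terminal pair of a disjoint-paths instance its own weight offset. We construct instances in which a constant number of offsets is enough. The variable gadget is adapted from Slivkins [14].

**Lemma 4.1.** *Let $I$ have a simple bipartite constraint graph of maximum degree three. One can construct in polynomial time an acyclic digraph with $k\le3q$ terminal pairs $(\sigma_i,\tau_i)$ and colors $\chi(i)\in\{1,\dots,40\}$ such that:*

1. *there are vertex-disjoint $\sigma_i$-$\tau_i$ paths for $i=1,\dots,k$ if and only if $I$ is satisfiable;*
2. *if $i\neq j$ and $\chi(i)=\chi(j)$, then $\sigma_i$ does not reach $\tau_j$, and no vertex is reachable from both $\sigma_i$ and $\sigma_j$.*

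*Proof.* Discard isolated variables, and call the two sides of the constraint graph left and right. Each variable gets a gadget with

- two paths $A_0\cdots A_{3N}$ and $B_1\cdots B_{3N+1}$;
- *rungs* $A_iB_i$ for $1\le i\le3N$;
- *jumps* $A_{3\alpha-3}B_{3\alpha+1}$ for $1\le\alpha\le N$.

Its terminal pair is $(A_0,B_{3N+1})$. Number the constraints at each variable with distinct numbers from $\{1,2,3\}$.

Each constraint gets a new source and a new sink as its terminal pair. Let it have number $j$ at its left variable and number $j'$ at its right variable. We mark vertices of the right gadget with primes. For all values $\alpha$ and $\beta$, join the source to $A_{3\alpha-3+j}$, and join $B'_{3\beta-3+j'}$ to the sink. For each allowed pair $(\alpha,\beta)$, add the edge $B_{3\alpha-3+j}A'_{3\beta-3+j'}$.

Given a satisfying assignment, route each variable along the jump of its value, and each constraint along the two corresponding rungs. These paths are disjoint.

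Conversely, take disjoint paths. The path of a variable stays in its gadget, since it could not return. Indices never decrease within a gadget. If this path used a rung, no other path could pass from $A$ to $B$, although some constraint has to. So it uses a jump, which defines a value $\alpha$. All other paths through the gadget are confined to the indices $3\alpha-2,3\alpha-1,3\alpha$. The path of a constraint must use an edge between the gadgets of its two variables. Hence their values form an allowed pair.

Define the *home* of a terminal pair to be its variable, or the left variable of its constraint. If one source reaches the sink of another pair, or two sources reach a common vertex, then their homes are at distance at most two in the constraint graph. There are at most ten variables within distance two of a given one, and each is the home of at most four pairs. Greedy coloring with 40 colors therefore gives the second property. ∎

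*Proof of Theorem 1.4(2).* Choose an integer $Y$ with $\lambda Y>b$, put $g=\lceil\lambda Y\rceil$, and choose an integer $Z$ with $\lambda Z>Y+40g+b$. Let $L=Y+40g+Z$ and $r=L+b$. Then $bZ>r$.

Give weight $0$ to all edges of the digraph from Lemma 4.1. Add a *main path* of unit-weight edges that visits $s,u_1,\dots,u_{k+1}$ and reaches $t$ after $L$ further edges. For each $i\le k$, add a new vertex $u_i'$ and three edges with weights
$$w(u_iu_i')=Y,\qquad w(u_i'\sigma_i)=g(40-\chi(i)),\qquad w(\tau_it)=Z+g\chi(i).$$
The reward and all weights are bounded in terms of $b$, and $W=O(k)=O(q)$. It remains to prove that this instance of SMS is equivalent to $I$.

Given disjoint paths, delete all other edges of the digraph from Lemma 4.1. Every $u_i$ then has distance $L$, so all edges of the main path have $\zeta\le r$. Since $\zeta(u_iu_i')=L+\lambda Y>r$, the agent follows the main path. There are $k$ branching vertices.

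Conversely, let $H$ be motivating. Every $s$-$t$ path other than the main path ends with an edge of weight at least $Z$, which the agent refuses. So the main path is his only route, and $d_H(u_i)\le L$ for all $i$.

We show by backward induction that $d_H(u_i)=L$. This is clear for $i=k+1$. If it holds for $i+1$, then $\ell_H(u_iu_{i+1})=L+1$ and $\zeta_H(u_iu_{i+1})=r$. A shortest path from $u_i$ must therefore pass $\sigma_i$ and end with some edge $\tau_jt$. Its weight is $L+g(\chi(j)-\chi(i))$, so $\chi(j)\le\chi(i)$. If $\chi(j)<\chi(i)$, then
$$\zeta_H(u_iu_i')\le L-g+\lambda Y<r,$$
and the agent would leave the main path. Thus $\chi(j)=\chi(i)$, which completes the induction. By Lemma 4.1 we also have $j=i$.

For each $i$ we have obtained a $\sigma_i$-$\tau_i$ path whose vertices all have $d_H=Z+g\chi(i)$. Paths of different colors are therefore disjoint. Paths of equal color are disjoint by Lemma 4.1. Hence $I$ is satisfiable. ∎

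## 5 Conclusion and further work

We have classified SMS and MS for every fixed rational salience factor and every fixed finite set of non-negative rational weights (Theorems 1.2 and 1.3). Parameterized hardness does not need large numbers: for $b>3$, the weights $\{0,1,2\}$ and a constant reward suffice. For integer weights of constant sum, the problem is polynomial (Theorem 1.4).

Two questions remain. First, can the logarithmic gaps in Theorems 1.2(3) and 1.4 be closed? They are inherited from the lower bound for sparse 2-CSP. Second, what is the classification when $0\in S$ and the reward is also fixed in advance? Lemma 3.3 gives hardness for a suitably large constant reward, but smaller rewards may lead to further tractable cases.
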